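# Smooth and polyhedral limits of integrally convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which functions of n real variables can be approximated by integrally convex functions on grids whose mesh tends to zero.

For functions of class $C^2$ we show that, in every dimension, the answer is a pointwise condition. The Hessian must lie in a cone $\mathcal K_n$, the closure of the set of quadratic forms that become integrally convex when a suitable periodic function is added. If the Hessian lies in the interior of this cone on a compact rectangle, the error on the grid of mesh h can be made $O(h^2)$.

We then prove that every matrix of $\mathcal K_n$ is paramount, in the sense of electrical network theory, and that the converse holds exactly when $n\le3$. For $n\ge4$ we do not obtain explicit inequalities describing the cone.

Finally, we show that a maximum of finitely many rational affine functions on $\mathbf R^n$ can be so approximated if and only if all its faces are parallel to unimodular subspaces.

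**Key words:** integer convexity, scaling limit, Hessian matrix, paramount matrix, total unimodularity.

## 1. Introduction and notations

Favati and Tardella [5] introduced integer convexity and examined how it relates to convexity on $\mathbf R^n$. They proved that an integrally convex quadratic function on $\mathbf Z^n$ is convex. They also proved that diagonal dominance is sufficient for the integer convexity of a quadratic function, and necessary when n = 2.

Their class has since become the common framework of discrete convex analysis (see ref. [11]). Its two main subclasses, the $L^\natural$-convex and the $M^\natural$-convex functions, have counterparts in real variables, whose quadratic members are described in [10]. To our knowledge no counterpart of the whole class has been identified. One obstacle is that the class is not closed under addition [5] or under scaling [9].

In this paper we determine the smooth functions that arise as limits of integrally convex functions on finer and finer grids. It is not enough to examine the restriction of a function to the grid. Already for n = 3 there are quadratic limits whose restrictions are never integrally convex. Our results are the following.

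- A function of class $C^2$ is a limit iff its Hessian belongs everywhere to a closed cone $\mathcal K_n$, defined through periodic corrections (proposition 4.1).
- In a matrix of $\mathcal K_n$, each principal minor dominates all the minors taken from the same rows. These inequalities describe $\mathcal K_n$ iff $n\le3$ (propositions 5.1, 5.3 and 5.4).
- A rational polyhedral convex function on $\mathbf R^n$ is a limit iff its faces are unimodular (proposition 6.1).

The cone $\mathcal K_n$ is not convex for $n\ge3$, so local approximations cannot be joined by averaging. The central step is a different way of joining them, given in section 3. It borrows the idea of successive fast oscillations from convex integration and holonomic approximation (see refs. [4,6]).

The closest approximation results known to us concern convex piecewise linear functions on prescribed triangulations, whose limits satisfy linear inequalities on the Hessian [3] (see also [7]). Here the subdivision may change from one cube to the next, and the resulting conditions are nonlinear. The inequalities between minors were found in network theory [1,12,13], and our three-dimensional construction is a version of Tellegen's realization of resistive three-ports.

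We now fix the notations. A discrete rectangle is a product of intervals of integers, and co X is the convex hull of X. For $x\in\mathbf R^n$ let
$$N(x)=\{z\in\mathbf Z^n:\ \|z-x\|_\infty<1\}.$$
The extension of a real function f on a discrete rectangle X is
$$\bar f(x)=\min\Big\{\sum_{z\in N(x)}\lambda_zf(z):\ \lambda\ge0,\ \sum\lambda_z=1,\ \sum\lambda_zz=x\Big\},\qquad x\in\operatorname{co}X,$$
and f is *integrally convex* iff $\bar f$ is convex. For a rectangle $R\subset\mathbf R^n$ put $R_h=R\cap h\mathbf Z^n$. A function f on $R_h$ is integrally convex iff $x\mapsto f(hx)$ is.

The unit vectors are $e^i$, the identity matrix is Id, and $\Delta_if(x)=f(x+e^i)-f(x)$. For a symmetric matrix C we put $q_C(x)=\frac12x^TCx$, and $C[I,J]$ is the submatrix with rows I and columns J. A function on $\mathbf Z^n$ is *periodic* iff it is invariant under $L\mathbf Z^n$ for some positive integer L.

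## 2. Scaling limits and periodic corrections.

**Definition 2.1**

A continuous function g on an open rectangle $\Omega\subset\mathbf R^n$ is a *scaling limit* iff the following holds. For every compact rectangle $R\subset\Omega$ and every $\eta>0$ there are $h\in(0,\eta)$ and an integrally convex function f on $R_h$ with $|f-g|\le\eta$ on $R_h$.

The extensions of these functions also approximate g. Hence a scaling limit is convex.

**Definition 2.2**

$\mathcal K_n$ is the closure of the set of symmetric $n\times n$ matrices C such that $q_C+p$ is integrally convex on $\mathbf Z^n$ for some periodic function p.

We call $x,y\in\mathbf Z^n$ a *test pair* iff $\|x-y\|_\infty=2$, and we denote by $B(x,y)$ the smallest discrete rectangle containing both points. Put
$$\sigma_f(x,y)=f(x)+f(y)-2\bar f\big((x+y)/2\big).$$
This number depends only on the values of f on $B(x,y)$, and it does not change when an affine function is added to f.

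We shall use the following known facts.

**(F1)** A function on a discrete rectangle is integrally convex iff $\sigma_f\ge0$ for all test pairs in the rectangle [5, proposition 3.3].

**(F2)** If $c_{ii}\ge\sum_{j\ne i}|c_{ij}|$ for every i, then $q_C$ is integrally convex on $\mathbf Z^n$ [5, proposition 4.5].

**(F3)** Integer convexity is preserved by taking the infimum over some of the integer variables, and by integer infimal convolution with a separable convex function, provided the result is finite [8].

For a function u on a discrete rectangle B, let $[u]_B$ be the supremum of $|\Delta_i\Delta_ju(z)|$ over all i, j, z such that z and $z+e^i+e^j$ belong to B. The case i = j is included. We omit B when $B=\mathbf Z^n$. Throughout the paper $\nu=8n^2$.

**Lemma 2.1**

Let x, y be a test pair and let $B=B(x,y)$. Then
$$|\sigma_{f+u}(x,y)-\sigma_f(x,y)|\le\nu[u]_B.\tag{1}$$
Furthermore, if $s(z)=\frac12\sum_i d_iz_i^2$, then
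$$\sigma_{f+s}(x,y)=\sigma_f(x,y)+\sum_{i:\,|x_i-y_i|=2}d_i.\tag{2}$$

Proof:

Let a be the least point of B. Every point of B is reached from a by an increasing path of at most 2n unit steps. If the k-th step has direction $e^i$, the increment of u along it differs from $\Delta_iu(a)$ by at most $(k-1)[u]_B$. Hence u is within $2n^2[u]_B$ of an affine function on B. Changing a function by at most δ changes σ by at most 4δ, which proves (1).

The function s is affine on $N((x+y)/2)$. It therefore contributes the same amount to every convex combination representing the midpoint, and (2) follows.

**Lemma 2.2**

A matrix C is in the interior of $\mathcal K_n$ iff there are a periodic function p and $\delta>0$ such that $\sigma_{q_C+p}\ge\delta$ for all test pairs. If $C\in\mathcal K_n$ and $\varepsilon>0$, then $C+\varepsilon\,\mathrm{Id}$ is in the interior of $\mathcal K_n$.

Proof:

Let $\mathcal S$ be the set of matrices admitting such p and δ. It is contained in $\mathcal K_n$, and it is open by (1).

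Given $C\in\mathcal K_n$, choose C′ and a periodic p such that $q_{C'}+p$ is integrally convex and $[q_C-q_{C'}]\le\varepsilon/(2\nu)$. By lemma 2.1 we have $C+\varepsilon\,\mathrm{Id}\in\mathcal S$, with $\delta=\varepsilon/2$.

Finally, if C is an interior point, then $C-\varepsilon\,\mathrm{Id}\in\mathcal K_n$ for small ε. Hence $C\in\mathcal S$.

The next two lemmas control second differences.

**Lemma 2.3**

Let f be integrally convex on a bounded discrete rectangle X and let $\lambda>0$. Then
$$F(x)=\min_{y\in X}\Big\{f(y)+\frac\lambda2\|x-y\|_2^2\Big\}$$
is integrally convex on $\mathbf Z^n$, and $[F]\le\lambda$.

Proof:

The first assertion is (F3). Since $F-\frac\lambda2\|\cdot\|_2^2$ is a minimum of affine functions, we have $0\le\Delta_i^2F\le\lambda$.

For $i\ne j$, the test pairs $(x,\,x+2e^i+e^j)$ and $(x+e^j,\,x+2e^i)$ give
$$-\Delta_i^2F(x+e^j)\le\Delta_i\Delta_jF(x)\le\Delta_i^2F(x).$$

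**Lemma 2.4**

Given $M,\Lambda,\delta>0$, there are $\eta>0$ and $L_0$ such that the following holds for $L\ge L_0$. Let χ be smooth, with first and second partial derivatives bounded by M. Let X be the set of integer points within $\ell_\infty$-distance L/2 of $z\in\mathbf Z^n$, and assume $|u|\le\eta L^2$ on X and $[u]_X\le\Lambda$. Then
$$\big|\Delta_i\Delta_j\big(\chi(\cdot/L)\,u\big)(z)-\chi(z/L)\,\Delta_i\Delta_ju(z)\big|\le\delta.$$

Proof:

Put $r=\lceil\sqrt\eta\,L\rceil$. We may assume $r+2\le L/2$. For $\|x-z\|_\infty\le2$ we have
$$|u(x+re^i)-u(x)-r\Delta_iu(x)|\le\Lambda r^2/2.$$
Hence $|\Delta_iu(x)|\le D$, where $D=(2+\Lambda)\sqrt\eta\,L+\Lambda$.

Writing $\varphi=\chi(\cdot/L)$, we have
$$\varphi u=\varphi(z)u+u(z)\varphi-\varphi(z)u(z)+(\varphi-\varphi(z))(u-u(z)).$$
Apply $\Delta_i\Delta_j$ at z. The quantity to be estimated is at most $M\eta+6MD/L$, which tends to zero as $\eta\to0$ and $L\to\infty$.

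## 3. Joining integrally convex functions.

Suppose that $G+u_1$ is integrally convex in one region and $G+u_2$ in another. Passing from $u_1$ to $u_2$ with a cutoff function may violate (F1) in the transition zone. By lemma 2.1, the violation can be repaired by adding a function whose pure second derivatives are all large in that zone and whose mixed derivatives are small.

A flat transition zone would force this function to be large. We therefore fold the zone once in each coordinate direction.

Call a function $\theta:\mathbf R^n\to[0,1]$ an *A-cutoff* iff it is smooth and its partial derivatives of orders 1, 2 and 3 are bounded by A.

**Lemma 3.1**

Given $A,K,\varepsilon>0$, there is a constant M with the following property. For every A-cutoff θ there are an M-cutoff χ and a smooth function ψ, bounded by M together with its partial derivatives of order at most 3, such that:

(i) $\chi(x)=\theta(x)$ whenever $\theta(x)\in\{0,1\}$;

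(ii) $\partial_{ii}\psi\ge-\varepsilon$ and $|\partial_{ij}\psi|\le\varepsilon$ everywhere, for $i\ne j$;

(iii) if $0<\chi(x)<1$, then $\partial_{ii}\psi(x)\ge K-\varepsilon$ for every i.

If θ is invariant under $\mathbf Z^n$, so are χ and ψ.

Proof:

Let $w(s)=\frac12+\frac14\cos2\pi s$. Choose $\delta\in(0,1/8)$ so small that, for every t, the set $\{s\in[0,1]:|t-w(s)|\le2\delta\}$ has measure at most $\varepsilon/(2K)$.

Choose smooth functions $S,b:\mathbf R\to[0,1]$ as follows. The function S equals 0 on $(-\infty,-\delta]$ and 1 on $[\delta,\infty)$. The function b equals 1 on $[-\delta,\delta]$ and vanishes outside $[-2\delta,2\delta]$. Then
$$\beta(t)=\int_0^1b(t-w(s))\,ds\le\varepsilon/(2K).$$
Let $\Gamma(s,t)$ be the smooth function, of period 1 and mean zero in s, that satisfies
$$\partial_s^2\Gamma(s,t)=K\big(b(t-w(s))-\beta(t)\big).$$
It exists because the right-hand side has mean zero in s.

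Put $\tau_0=\theta$ and, for $i=1,\dots,n$,
$$\tau_i(x)=S\big(\tau_{i-1}(x)-w(N_ix_i)\big),\qquad\psi_i(x)=N_i^{-2}\,\Gamma\big(N_ix_i,\tau_{i-1}(x)\big),$$
where the $N_i$ are positive integers. By the chain rule, every entry of
$$\nabla^2\psi_i(x)-\partial_s^2\Gamma\big(N_ix_i,\tau_{i-1}(x)\big)\,e^i(e^i)^T$$
has absolute value at most $M_i/N_i$, where $M_i$ depends only on A, S, Γ and $N_1,\dots,N_{i-1}$. Choose $N_1,\dots,N_n$ successively so that $M_i/N_i\le\varepsilon/(2n)$.

Set $\chi=\tau_n$ and $\psi=\sum_i\psi_i$. Their derivatives of order at most 3 are bounded independently of θ, and the assertion on invariance is clear. The mixed second derivatives of ψ are bounded by ε/2, and
$$\partial_{ii}\psi(x)\ge K\,b\big(\tau_{i-1}(x)-w(N_ix_i)\big)-\varepsilon.\tag{3}$$
This proves (ii).

Since $1/4\le w\le3/4$, the condition $\tau_{i-1}(x)\in\{0,1\}$ implies $\tau_i(x)=\tau_{i-1}(x)$. This proves (i).

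It also shows that $0<\tau_n(x)<1$ implies $0<\tau_i(x)<1$ for every i. In that case $|\tau_{i-1}(x)-w(N_ix_i)|<\delta$ for every i, and (iii) follows from (3).

**Proposition 3.1**

Given a positive integer m and $A,\Lambda,\varepsilon>0$, there are $\eta>0$, $L_0$ and M such that the following holds for every integer $L\ge L_0$.

Let $\theta_1,\dots,\theta_m$ be A-cutoffs, and let $u_1,\dots,u_m:\mathbf Z^n\to\mathbf R$ satisfy $|u_\alpha|\le\eta L^2$ and $[u_\alpha]\le\Lambda$. Then there is a function $u:\mathbf Z^n\to\mathbf R$, with $|u|\le ML^2$, such that
$$\sigma_{G+u}(x,y)\ge-\varepsilon$$
for every test pair x, y and every function G satisfying:

(a) $[G]_{B(x,y)}\le\Lambda$;

(b) $\theta_\alpha(x/L)=1$ for some α;

(c) $\sigma_{G+u_\alpha}(x,y)\ge0$ for every α with $\theta_\alpha(x/L)>0$.

If the $\theta_\alpha$ are invariant under $\mathbf Z^n$ and the $u_\alpha$ under $L\mathbf Z^n$, then u is periodic.

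Proof:

Put $K=\nu(2\Lambda+1)$ and $\varepsilon'=\varepsilon/(m(n+2\nu))$. Apply lemma 3.1, with K and ε′, to each $\theta_\alpha$, and call the resulting functions $\chi^\alpha$ and $\psi^\alpha$. Define
$$\chi_\alpha=\chi^\alpha\prod_{\beta<\alpha}(1-\chi^\beta),\qquad\psi=\sum_\alpha\psi^\alpha,$$
$$v(z)=\sum_\alpha\chi_\alpha(z/L)\,u_\alpha(z),\qquad\Psi(z)=L^2\psi(z/L),\qquad u=v+\Psi.$$
The bound on |u| and the assertion on periodicity are immediate.

We have $\chi_\alpha\ge0$ and $\sum\chi_\alpha\le1$, and the bounds on the derivatives of the $\chi_\alpha$ do not depend on η or L. By lemma 2.4 we can therefore choose η and $L_0$ so that $[v]\le\Lambda+1$.

Fix a test pair and let $B=B(x,y)$ and $D=L^{-1}\operatorname{co}B$. For any $\xi\in D$ write
$$\Psi(z)=\tfrac12\sum_i\partial_{ii}\psi(\xi)\,z_i^2+\rho(z).$$
Second differences are averages of second derivatives, and the third derivatives of ψ are bounded. Hence $[\rho]_B\le m\varepsilon'+O(1/L)$, which is at most $2m\varepsilon'$ after increasing $L_0$.

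Since $\partial_{ii}\psi\ge-m\varepsilon'$, lemma 2.1 gives, for every function f,
$$\sigma_{f+\Psi}(x,y)\ge\sigma_f(x,y)-\varepsilon.\tag{4}$$
If ξ can be chosen so that $0<\chi^\alpha(\xi)<1$ for some α, then $\partial_{ii}\psi(\xi)\ge K-m\varepsilon'$ for all i. We then obtain the stronger inequality
$$\sigma_{f+\Psi}(x,y)\ge\sigma_f(x,y)+K-\varepsilon.\tag{5}$$

Suppose first that such a point ξ exists. From (1) and (a) we get $\sigma_{G+v}(x,y)\ge-\nu(2\Lambda+1)=-K$. The conclusion follows from (5).

Otherwise every $\chi^\alpha$ is identically 0 or identically 1 on the connected set D. By (b), at least one of them equals 1. Let α be the first such index. Then $v=u_\alpha$ on B, and $\theta_\alpha(x/L)>0$ by lemma 3.1(i). The conclusion follows from (c) and (4).

## 4. Smooth scaling limits.

We can now prove the main result.

**Proposition 4.1**

Let g be a continuous function on an open rectangle $\Omega\subset\mathbf R^n$.

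(i) If g is a scaling limit and has a second order Taylor expansion at a point, with Hessian C, then $C\in\mathcal K_n$.

(ii) Let g be of class $C^2$, with Hessian in the interior of $\mathcal K_n$ at every point of a compact rectangle $R\subset\Omega$. Then there is a constant $M'$ such that, for every sufficiently small h, some integrally convex function f on $R_h$ satisfies $|f-g|\le M'h^2$.

(iii) If g is of class $C^2$, it is a scaling limit if and only if $\nabla^2g(\xi)\in\mathcal K_n$ for every $\xi\in\Omega$.

Proof:

(i) Since g is convex, C is positive semidefinite. We proceed in three steps.

*Step 1.* For every $\eta>0$ there are arbitrarily large even integers L and integrally convex functions f on $\{x\in\mathbf Z^n:\|x\|_\infty\le3L\}$ with $|f-q_C|\le\eta L^2$.

To see this, let ξ be the given point. Choose r so small that the Taylor remainder is at most $\eta r^2/8$ on the cube of radius 4r about ξ. On this cube take an integrally convex approximation $f_h$ with error at most $\eta r^2/8$, where h is as small as we wish.

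Let ξ′ be a grid point nearest to ξ and let $L=2\lfloor r/(2h)\rfloor$, so that $L\ge r/(2h)$. After subtracting an affine function, $h^{-2}f_h(\xi'+hx)$ has the required property.

*Step 2.* Fix λ so large that $(\mathrm{Id}+C/\lambda)^{-1}$ has $\ell_\infty$ operator norm at most 2. Put $C_\lambda=C(\mathrm{Id}+C/\lambda)^{-1}$ and $G=q_{C_\lambda}$. Then $[G]\le\lambda$ and
$$G(x)=\min_{y\in\mathbf R^n}\Big\{q_C(y)+\frac\lambda2\|x-y\|_2^2\Big\}.$$
For $\|x\|_\infty\le L$ the minimum point has $\ell_\infty$-norm at most 2L. Rounding it increases the value by at most a constant depending only on C and λ.

Let F be obtained from f as in lemma 2.3, and put $v=F-G$. For large L, on $X=\{x\in\mathbf Z^n:\|x\|_\infty\le L\}$ we have
$$|v|\le2\eta L^2,\qquad[v]_X\le2\lambda.$$

*Step 3.* Fix a smooth function $\zeta:\mathbf R^n\to[0,1]$ that equals 1 on $[-0.4,0.4]^n$ and vanishes outside $[-0.45,0.45]^n$. Fix also a smooth function $\theta_0:\mathbf R^n\to[0,1]$, invariant under $\mathbf Z^n$, that equals 1 on $[-0.25,0.25]^n+\mathbf Z^n$ and vanishes outside $[-0.3,0.3]^n+\mathbf Z^n$.

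Let $u_0$ be the sum of the translates of $\zeta(\cdot/L)v$ by the vectors of $L\mathbf Z^n$. By lemma 2.4, $[u_0]\le2\lambda+1$ when η is small and L is large. For $\alpha\in\{0,1\}^n$ put
$$u_\alpha(x)=u_0(x-L\alpha/2),\qquad\theta_\alpha(t)=\theta_0(t-\alpha/2).$$

Given $\varepsilon>0$, choose η small enough and L large enough for proposition 3.1, with $m=2^n$ and $\Lambda=2\lambda+1$. Conditions (a) and (b) hold for every test pair.

If $\theta_\alpha(x/L)>0$, then $B(x,y)$ lies within distance 0.4L of a point $z\in L\alpha/2+L\mathbf Z^n$. On $B(x,y)$ the function $G+u_\alpha$ equals $F(\cdot-z)$ plus an affine function. Thus (c) holds as well.

We obtain a periodic function u with $\sigma_{G+u}\ge-\varepsilon$ for all test pairs. By (2) and (F1), $C_\lambda+\varepsilon\,\mathrm{Id}\in\mathcal K_n$. Letting $\varepsilon\to0$ and $\lambda\to\infty$ gives $C\in\mathcal K_n$.

(ii) By lemma 2.2 and compactness, R is covered by finitely many balls, with centers $\xi_\alpha\in R$ and radii $r_\alpha$, that have the following properties. Here $C_\alpha=\nabla^2g(\xi_\alpha)$.

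- There are a periodic function $p_\alpha$ and $\delta_\alpha>0$ with $\sigma_{q_{C_\alpha}+p_\alpha}\ge\delta_\alpha$ for all test pairs.
- The concentric ball of radius $3r_\alpha$ lies in Ω, and on it the entries of $\nabla^2g-C_\alpha$ are bounded by $\delta_\alpha/(2\nu)$.

For a suitable A, choose A-cutoffs $\vartheta_\alpha$ that equal 1 on the ball of radius $r_\alpha$ and vanish outside the ball of radius $2r_\alpha$. Put
$$\varepsilon=\min_\alpha\frac{\delta_\alpha}{2n},\qquad G(x)=h^{-2}g(hx)-\frac\varepsilon2\|x\|_2^2.$$
Let Λ be an upper bound for the numbers $[p_\alpha]$ and $\varepsilon+\max_R|\partial_{ij}g|$.

Take η, $L_0$ and M from proposition 3.1, and fix $L\ge L_0$ such that $|p_\alpha|\le\eta L^2$ for all α. None of these choices depends on h. For $h\le1/L$ the functions $\theta_\alpha=\vartheta_\alpha(hL\,\cdot)$ are A-cutoffs. Apply the proposition to them, with $u_\alpha=p_\alpha$.

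Conditions (a) and (b) hold for all test pairs in $h^{-1}R$. If $\vartheta_\alpha(hx)>0$ and h is small, then $h\operatorname{co}B(x,y)$ lies in the ball of radius $3r_\alpha$. Lemma 2.1 then gives
$$\sigma_{G+p_\alpha}(x,y)\ge\delta_\alpha-\delta_\alpha/2-n\varepsilon\ge0,$$
which is (c).

Hence $\sigma_{G+u}\ge-\varepsilon$ for these pairs. By (2) and (F1), $h^{-2}g(hx)+u(x)$ is integrally convex on $h^{-1}R\cap\mathbf Z^n$. Multiplying by $h^2$ proves (ii), with $M'=ML^2$.

(iii) Necessity is (i). For sufficiency, apply (ii) to $g+\frac\varepsilon2\|\cdot\|_2^2$, as lemma 2.2 allows, and let ε tend to zero.

**Remark 4.1**

In the original integer variables, (ii) says that $h^{-2}g(hx)$ is within a bounded distance of an integrally convex function, while the rectangle $h^{-1}R$ grows without bound. The corrected function remains integrally convex when any separable convex function is added to it.

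## 5. Paramount matrices.

**Definition 5.1**

A symmetric matrix C is *paramount* [12] iff
$$|\det C[I,J]|\le\det C[I,I]\qquad\text{whenever }|I|=|J|.$$

For n = 2 this is diagonal dominance. The next result applies in particular to every integrally convex quadratic function on $\mathbf Z^n$. It therefore strengthens proposition 4.1 of [5], and it extends the necessary condition of remark 4.3 of [5] to all dimensions.

**Proposition 5.1**

Every matrix of $\mathcal K_n$ is paramount.

Proof:

The matrices of $\mathcal K_n$ are positive semidefinite, by proposition 4.1(iii). By lemma 2.2 and continuity we may thus assume that C is positive definite and that $f=q_C+p$ is integrally convex, with p periodic.

Let $0<|I|=|J|<n$ and put $d=n-|I|$. Write the points of $\mathbf R^n$ as $z=(x,y)$, where $y=z_I$ and $x\in\mathbf R^d$. Add to f a linear function of y such that $f(x,\cdot)$ has a unique integer minimum point $\ell(x)$ for every $x\in\mathbf Z^d$. To do so, only countably many hyperplanes must be avoided.

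For $x\in\mathbf R^d$ let $\mu(x)=\min_y\bar f(x,y)$, and let $S(x)$ be the set of minimum points. The function μ is convex. The sets $S(x)$ are nonempty, convex and compact, and S has a closed graph.

Put $A=-C[I,I]^{-1}C[I,I^c]$. Since $\bar f-q_C$ is the sum of a linear and a bounded function, completing the square shows that
$$y-Ax\ \text{ is bounded, uniformly for }x\in\mathbf R^d,\ y\in S(x).\tag{6}$$

Let $z=(x,y)$ with $y\in S(x)$. Take a convex combination of points $(x^k,y^k)\in N(z)$, with positive weights $\lambda_k$, that attains $\bar f(z)$. Then
$$\mu(x)=\sum\lambda_kf(x^k,y^k)\ge\sum\lambda_k\mu(x^k)\ge\mu(x).$$
Equality holds throughout, so $y^k=\ell(x^k)$. Thus
$$N(z)\ \text{ contains a point of the form }(x',\ell(x')).\tag{7}$$

Define the $d\times d$ matrix T by $Tx=(x,Ax)_{J^c}$. Both det T and $\det C[I,J]/\det C[I,I]$ equal, up to sign, the minor of A with rows $I\setminus J$ and columns $J\setminus I$. We must therefore prove that $|\det T|\le1$, and we may assume that T is invertible.

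Given $w\in\mathbf Z^d$, consider the correspondence
$$x\mapsto\big\{T^{-1}\big(w-(0,y-Ax)_{J^c}\big):\ y\in S(x)\big\}.$$
By (6), its values lie in a ball about $T^{-1}w$ whose radius does not depend on w. By Kakutani's theorem it has a fixed point x. This gives a point $z=(x,y)$ with $y\in S(x)$ and $z_{J^c}=w$.

Since w is integral, all points of $N(z)$ have coordinates w in $J^c$. By (7), there is $x'\in\mathbf Z^d$, at bounded distance from $T^{-1}w$, such that $(x',\ell(x'))_{J^c}=w$.

The last equality shows that the map $w\mapsto x'$ is injective. Counting the points w in a large ball, and comparing volumes, gives $1\le1/|\det T|$.

We turn to sufficient conditions.

**Proposition 5.2**

Let $k^1,\dots,k^m$ be the rows of a totally unimodular matrix with n + s columns, and let $w_1,\dots,w_m\ge0$. Put $Q(z)=\sum_jw_j(k^jz)^2$. Then the Hessian of the quadratic form $\min_{t\in\mathbf R^s}Q(x,t)$ belongs to $\mathcal K_n$.

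Proof:

We first recall the standard argument showing that Q is integrally convex. Let φ be the piecewise linear interpolation of the square function at the integers, and put $\widetilde Q(z)=\sum w_j\varphi(k^jz)$. This function is convex and agrees with Q on integer points. Hence $\widetilde Q\le\bar Q$.

By total unimodularity, the polytope
$$\{z'\in\operatorname{co}N(z):\ \lfloor k^jz\rfloor\le k^jz'\le\lceil k^jz\rceil\ \text{ for all }j\}$$
has integer vertices. It contains z, and $\widetilde Q$ is affine on it. Thus $\bar Q=\widetilde Q$.

By (F3), $\inf_{t\in\mathbf Z^s}Q(x,t)$ is integrally convex. Rounding a real minimum point shows that it differs from the real minimum by a bounded amount. The latter is therefore a scaling limit, and proposition 4.1(i) applies.

**Proposition 5.3**

For $n\le3$, $\mathcal K_n$ is the set of paramount matrices.

Proof:

Let C be paramount. By (F2) we may assume that C is not diagonally dominant, so that n = 3. We may permute the variables and change their signs. Write $a=c_{12}$, $b=c_{13}$, $c=c_{23}$ and $d=c_{11}$.

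If $abc>0$, arrange that $a,b\ge c>0$. We have
$$x^TCx=c(x_1+x_2+x_3)^2+(a-c)(x_1+x_2)^2+(b-c)(x_1+x_3)^2$$
$$+\,(d-a-b+c)x_1^2+(c_{22}-a)x_2^2+(c_{33}-b)x_3^2.$$
With the variables in the order $x_2,x_1,x_3$, these linear forms are the rows of an interval matrix. If $d\ge a+b-c$, all the weights are nonnegative and proposition 5.2 applies.

If $abc\le0$, arrange that the first row is not dominant and that $a,b\ge0$. From $a,b\le d<a+b$ we get $a,b>0$, and hence $c\le0$.

It remains to consider the case
$$\max(a,b)\le d<a+b-\max(c,0).$$
Here $a,b>\max(c,0)$. Two of the inequalities of definition 5.1 give
$$c_{22}(d-b)\ge a(a-c)>0,\qquad c_{33}(d-a)\ge b(b-c)>0.\tag{8}$$
Thus $d>a,b$. Moreover $ab-cd-(d-a)(d-b)=d(a+b-c-d)>0$. Hence the number
$$\omega=\frac{(d-a)(d-b)}{ab-cd}$$
belongs to (0,1). Consider the form
$$\frac d{1-\omega}(x_1-t)^2+\frac{a+b-d}\omega(t+x_2+x_3)^2+\frac{d-b}\omega(t+x_2)^2+\frac{d-a}\omega(t+x_3)^2.$$
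The coefficient of $t^2$ is $d/(\omega(1-\omega))$. Minimizing over t gives $x^TC'x$, where
$$C'=\begin{pmatrix}d&a&b\\a&a(a-c)/(d-b)&c\\b&c&b(b-c)/(d-a)\end{pmatrix}.$$
By (8), $x^TCx$ is obtained by adding nonnegative multiples of $x_2^2$ and $x_3^2$.

The matrix of all the linear forms used arises from an interval matrix by adjoining signed unit rows and a unit column. It is totally unimodular, and proposition 5.2 applies again.

**Corollary 5.3.1**

A function of class $C^2$ on an open rectangle of $\mathbf R^n$, $n\le3$, is a scaling limit if and only if its Hessian is paramount at every point.

**Example 5.1**

Let
$$C=\begin{pmatrix}3&2&2\\2&4&0\\2&0&4\end{pmatrix}.$$
For the test pair $0,(2,-1,-1)$ one finds $\sigma_{q_C}=-1$, so $q_C$ is not integrally convex. Nevertheless C is paramount. Minimizing over integer t in the last proof shows that
$$q_C(x)+8\operatorname{dist}\big((x_1-2x_2-2x_3)/4,\ \mathbf Z\big)^2$$
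is integrally convex.

Every integrally convex approximation of $q_C$ on a sufficiently fine grid of mesh h has error at least $h^2/4$. A similar bound holds for $C+\varepsilon\,\mathrm{Id}$ with small ε. Hence the order of the error in proposition 4.1(ii) cannot be improved.

**Example 5.2**

The functions $(x_1+x_2+x_3)^2$ and $(x_1-x_2)^2$ are integrally convex. The Hessian of their sum violates definition 5.1 for $I=\{1,3\}$ and $J=\{1,2\}$. Thus the sum is not even a scaling limit, and $\mathcal K_n$ is not convex for $n\ge3$.

In order to treat $n\ge4$ we need a further necessary condition. Let Ξ be the finite set of vectors $\xi=(a_ib_j-a_jb_i)_{i<j}$, where a, b and a − b belong to $\{0,\pm1\}^n$. Each entry of ξ is twice the signed area of a triangle whose vertices are vertices of a unit square. It therefore belongs to $\{0,\pm1\}$.

We shall also use some standard facts about a finite, locally polyhedral convex function g on $\mathbf R^n$. Its *faces* are the nonempty sets of minimum points of the functions $g(x)-y^Tx$. Let $V_F$ be the linear subspace parallel to a face F, and let $\Pi_F$ be the orthogonal projection onto $V_F$.

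On the relative interior of F, the subdifferential of g is a fixed polytope $F^*$, whose affine hull is a translate of $V_F^\perp$. The proximal map
$$P(z)=\operatorname{argmin}_x\big\{g(x)+\tfrac12\|x-z\|_2^2\big\}$$
is Lipschitz, and it has derivative $\Pi_F$ on the nonempty interior of $F+F^*$. These open sets cover almost all of $\mathbf R^n$.

**Lemma 5.1**

If $C\in\mathcal K_n$ is positive definite, there are weights $w_\xi\ge0$ such that
$$\det C^{-1}[I,J]=\sum_{\xi\in\Xi}w_\xi\,\xi_I\xi_J\qquad\text{whenever }|I|=|J|=2.$$

Proof:

A finitely generated cone is closed. We may therefore assume that $f=q_C+p$ is integrally convex, with p invariant under $L\mathbf Z^n$.

Let P be the proximal map of $\bar f$. For $v\in L\mathbf Z^n$ we have $P(z+(\mathrm{Id}+C)v)=P(z)+v$. Hence P is the sum of the linear map $(\mathrm{Id}+C)^{-1}$ and a map invariant under a lattice.

For square matrices X and Y, let $D(X,Y)$ be the determinant obtained from Y by replacing its rows J with the rows I of X. Note that
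$$D(WY,Y)=\det W[I,J]\cdot\det Y.\tag{9}$$
Now $D(\nabla P,\mathrm{Id}-\nabla P)$ is the Jacobian of a Lipschitz map that is linear up to a lattice-invariant term. By smoothing and Stokes' theorem, its mean is the determinant of the linear part. By (9), this mean is
$$\det C^{-1}[I,J]\cdot\det\big(C(\mathrm{Id}+C)^{-1}\big).$$

For an orthogonal projection Π of rank k, apply (9) with $Y=\mathrm{Id}-\Pi+s\Pi$ and $W=\Pi/s$. We get $D(\Pi,Y)=s^{k-2}\det\Pi[I,J]$. Letting $s\to0$, we see that $D(\Pi,\mathrm{Id}-\Pi)$ equals $\det\Pi[I,J]$ when k = 2 and vanishes otherwise. Thus only the two-dimensional faces contribute to the mean.

Let F be such a face. Take a point $x\in F$ that lies on no line through two integer points. The points of $N(x)$ used in a combination attaining $\bar f(x)$ all belong to F, and three of them are affinely independent.

These three points give a basis a, b of $V_F$ and a nonzero vector $\xi\in\Xi$. By the Cauchy–Binet formula, $\det\Pi_F[I,J]=\xi_I\xi_J/\|\xi\|_2^2$. Taking the mean proves the lemma.

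**Proposition 5.4**

For every $n\ge4$ there is a paramount matrix that does not belong to $\mathcal K_n$.

Proof:

A direct sum of paramount matrices is paramount. By restriction to a coordinate subspace, a principal $4\times4$ submatrix of a matrix of $\mathcal K_n$ belongs to $\mathcal K_4$. It therefore suffices to consider n = 4.

Let $r=(\sqrt5-1)/2$, so that $1-r^2=r$, and let
$$H=\begin{pmatrix}1&0&r&r\\0&1&r&-r\\r&r&1&0\\r&-r&0&1\end{pmatrix}=\mathrm{Id}+rS.$$
Since $S^2=2\,\mathrm{Id}$ and $2r^2<1$, the matrix H is positive definite. Its inverse is $C=(\mathrm{Id}-rS)/(1-2r^2)$.

Index the minors of order 2 by the ordered pairs 12, 43, 13, 42, 41, 32. The minors of H then form the matrix
$$\begin{pmatrix}1&2r^2&r&r&r&r\\2r^2&1&r&r&r&r\\r&r&r&r^2&r^2&r^2\\r&r&r^2&r&r^2&r^2\\r&r&r^2&r^2&r&r^2\\r&r&r^2&r^2&r^2&r\end{pmatrix}.\tag{10}$$
The minors of order 3 are read from C, and we see that H is paramount. So is C, which is a positive multiple of H after changing the signs of two variables.

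Suppose that $C\in\mathcal K_4$. Write the entries of $\xi\in\Xi$, in the above order and with $\xi_{ji}=-\xi_{ij}$, as $(u,v,t_1,t_2,t_3,t_4)$. They satisfy the Plücker relation
$$uv=t_1t_2+t_3t_4.$$
By lemma 5.1, the matrix (10) equals $\sum w_\xi\xi\xi^T$.

The numbers $t_i^2-t_iu$ and $t_i^2-t_iv$ are nonnegative, and by (10) their weighted sums vanish. Hence, if $w_\xi>0$ and $t_i\ne0$, then $t_i=u=v$.

For $w_\xi>0$ the Plücker relation now leaves two possibilities. Either all the $t_i$ vanish, or exactly one of the products $t_1t_2$, $t_3t_4$ is nonzero. In both cases
$$t_1^2+t_2^2+t_3^2+t_4^2=2(t_1t_2+t_3t_4)+\tfrac12(t_1+t_2)(t_3+t_4).$$
Summing with the weights $w_\xi$ gives $4r=6r^2$. This is false, since $r\ne2/3$.

## 6. Polyhedral scaling limits.

A subspace of $\mathbf R^n$ is called *unimodular* iff it is the kernel of a totally unimodular matrix. In contrast with example 5.1, corrections are of no help for rational polyhedral functions.

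The implication (b) ⇒ (c) below is the analogue for functions of a known property of box-TDI polyhedra [2]. The new point is that (b) already follows from approximation.

**Proposition 6.1**

Let $g:\mathbf R^n\to\mathbf R$ be the maximum of finitely many affine functions with rational coefficients. The following conditions are equivalent:

(a) g is a scaling limit;

(b) $V_F$ is unimodular for every face F of g;

(c) the restriction of g to $h\mathbf Z^n$ is integrally convex for some arbitrarily small values of h.

Proof:

(a) ⇒ (b). Put $g_1(z)=\min_x\{g(x)+\frac12\|x-z\|_2^2\}$. Given a compact rectangle R, approximate g on a compact rectangle that contains $P(R)$ in its interior. Take the infimal convolution of the approximation with $\frac12\|\cdot\|_2^2$ on the grid. By (F3) the result is integrally convex, and it approximates $g_1$ on R. Hence $g_1$ is a scaling limit.

Since $\nabla g_1(z)=z-P(z)$, the Hessian of $g_1$ equals $\Pi=\mathrm{Id}-\Pi_F$ on a nonempty open set. By propositions 4.1(i) and 5.1, Π is paramount.

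We may assume $V_F\ne\mathbf R^n$. Let $\xi_I$ be the maximal minors of a matrix whose rows are an orthonormal basis of $V_F^\perp$. Then $\det\Pi[I,J]=\xi_I\xi_J$, so that $|\xi_I\xi_J|\le\xi_I^2$. Thus all the nonzero $\xi_I$ have the same absolute value.

After row operations that produce an identity block, all maximal minors are 0 or ±1. The resulting matrix is totally unimodular and has kernel $V_F$.

(b) ⇒ (c). There are finitely many faces, and each contains a rational point. Hence there are arbitrarily small h for which every face meets $h\mathbf Z^n$. Rescale so that h = 1. The affine hull of each face is then given by a totally unimodular system with integer right-hand side.

Given x, take a face F containing it. Each vertex of $F\cap\operatorname{co}N(x)$ is the unique solution of the system of some face, together with equations that fix some coordinates at integer values. It is therefore integral.

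Since g is affine on F, the extension of the restriction of g is at most g(x) at x. It is at least g(x) by convexity. Hence this extension is g.

(c) ⇒ (a) is immediate.

## 7. Concluding remarks.

For functions of class $C^2$, approximation by integrally convex functions is governed by a pointwise condition on the Hessian in every dimension. The condition is paramountcy up to dimension three, and it is strictly stronger from dimension four on.

Two questions are left open. The first is to describe $\mathcal K_n$ explicitly for $n\ge4$. Proposition 5.2 gives an inner bound, while proposition 5.1 and lemma 5.1 give outer bounds. We do not know whether $\mathcal K_n$ is semialgebraic, or whether it contains the inverses of its nonsingular members.

The second is to characterize the scaling limits that are neither of class $C^2$ nor rational polyhedral. By Alexandrov's theorem and proposition 4.1(i), their Hessians belong to $\mathcal K_n$ almost everywhere, but we have not proved a converse in this generality.
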